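# An Entropy Law for Input Inference with Open-Loop Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Input inference for control optimizes a trajectory by repeatedly replacing the prior on each input with its posterior marginal. We determine how fast this converges when inference is exact and the inverse temperature may grow by at most a factor $e^\eta$ per iteration. Consider a deterministic, controllable, time-invariant linear plant with one input and a positive definite quadratic cost. On long horizons, the best schedule needs $e^{2h/\eta}$ iterations to halve the excess cost in the worst case, up to factors polynomial in $1/\eta$. Here $h$ is the topological entropy of the plant. Geometric annealing attains this rate for every horizon, and the upper bound extends to smooth strongly convex costs. With $m$ inputs, the exponent lies between $2h/(m\eta)$ and $2h/\eta$.

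If the temperature stays in a fixed range, an unstable single-input plant with a tight initial prior can require doubly exponentially many iterations in the horizon. For uniformly controllable time-varying plants, and locally for nonlinear tracking of a feasible reference, we determine the exponent up to a constant factor. For a scalar unstable plant with process noise, every constant temperature leaves a worst-case action error of order at least $1/\log K$ after $K$ iterations on long horizons.

## 1 Introduction

Trajectory optimizers usually depend on line searches, trust regions or damping schedules. Control-as-inference aims to obtain this regularization from Bayes' rule [2, 3]. Input Inference for Control (i2c), introduced by Watson, Abdulsamad and Peters [1], is a direct version of this idea. Each input has its own Gaussian prior, the cost defines a likelihood, and the smoothed marginals become the next priors. The inverse temperature of the likelihood is learned by Expectation Maximisation (EM), and its growth per iteration is capped to keep approximate inference accurate.

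The priors therefore choose the step size. The basic question is whether the steps they choose are large enough to reach the optimum in reasonable time. Monotonicity of EM does not answer it. Neither does the usual local theory of EM, because the variances tend to zero and the limit lies on the boundary of the parameter space.

We show that the answer is governed by the topological entropy of the plant. For a time-invariant plant with eigenvalues $\lambda_i$, this is $h=\sum_i\log\max(1,|\lambda_i|)$. The same quantity is the least communication rate that permits stabilization [14, 15].

The mechanism can be described informally. An unstable mode makes the likelihood act as a constraint on the early inputs. A joint posterior would learn this constraint once. The marginals discard the correlations that express it, so it is learned again at every iteration, and the early variances keep shrinking. Annealing offsets a fraction of about $\eta$ of each variance per iteration. In equilibrium, each unstable mode is therefore shared among about $1/\eta$ inputs, and equal sharing requires successive variances to differ by a factor $|\lambda_i|^2$. The first input ends up stiffer than the late ones by $\prod_{|\lambda_i|>1}|\lambda_i|^{2/\eta}=e^{2h/\eta}$.

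We prove three groups of results.

An **entropy law** for deterministic, controllable, time-invariant linear plants (Theorems 1 and 2). It consists of a convergence rate independent of the horizon and a converse for every capped schedule. For one input and quadratic costs, they match up to polynomial factors.

A **doubly exponential lower bound** for unstable single-input plants with tight priors and temperatures in a fixed range (Theorem 3). The EM temperature stays in such a range when the optimal cost is positive.

**Extensions** to time-varying plants and, locally, to nonlinear tracking (Theorem 4 and Corollary 5), together with a logarithmic accuracy barrier for a scalar stochastic plant (Proposition 7).

All lower bounds concern the open-loop priors of [1]. Section 2.1.1 gives two changes to the update that remove the deterministic barrier. Proofs are in the appendices.

## 2 Convergence of Input Inference

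Let $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$, with $x_0$ known, and consider

$$
x_{t+1}=A_tx_t+B_tu_t,\qquad J(u)=\sum_{t=0}^{T-1}c_t(x_t,u_t)+c_T(x_T). \tag{1}
$$

Affine offsets in the dynamics can be absorbed into the costs. At inverse temperature $\alpha_k>0$, iteration $k$ computes

$$
q_k(u)\propto e^{-\alpha_kJ(u)}\prod_t\mathcal N(u_t;\mu_t^k,\Sigma_t^k),\qquad
\mu_t^{k+1}=\mathbb E_{q_k}u_t,\qquad \Sigma_t^{k+1}=\operatorname{Cov}_{q_k}u_t. \tag{2}
$$

For the deterministic linear quadratic problem, this is the prior update in Algorithm 1 of [1]. For other costs it is exact Gaussian moment matching. Write $u^*$ for the minimizer of $J$, $J^*$ for its value, and $\Delta_k=J(\mu^k)-J^*$ for the excess cost.

A schedule is *$\eta$-capped* if $\alpha_{k+1}\le e^\eta\alpha_k$ for all $k$, and *geometric* if equality always holds. The KL bound on the temperature update in [1] is implemented as such a cap.

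For a quadratic cost and a schedule fixed in advance, the *halving time* $\tau$ is the least $K$ such that $\Delta_{k+K}\le\Delta_k/2$ for all $k$ and all $\mu^0$. It is infinite if there is no such $K$.

### 2.1 The Linear Convex Assumption

We assume the following.

* **(A1)** The matrices $A_t,B_t$, $t\in\mathbb Z$, are bounded. For some $\ell$ and $g\in(0,1]$, the reachability Gramian of any $\ell$ consecutive steps is at least $gI$. A controllable time-invariant plant satisfies this with $\ell=d$.
* **(A2)** The stage costs are twice continuously differentiable, with $I\preceq\nabla^2c_t\preceq bI$. The lower constant is a normalization.
* **(A3)** The initial covariances are $\Sigma_t^0=I/(p\alpha_0)$ with $p\ge1$. Large $p$ means a tight prior.

Positive constants $c,C$ depend only on the plant and on $b$, and may change between occurrences.

Let $\Phi(t,s)=A_{t-1}\cdots A_s$, and let $\omega(X)=\prod_i\max(1,\sigma_i(X))$, where the $\sigma_i$ are singular values. Since $\omega(X)=\max_j\|\wedge^jX\|$ is submultiplicative, the entropy

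$$
h=\lim_{L\to\infty}\frac1L\sup_s\log\omega(\Phi(s+L,s)) \tag{3}
$$

exists and equals the infimum over $L$. For a time-invariant plant, $h=\sum_i\log\max(1,|\lambda_i(A)|)$.

**Theorem 1 (entropy law).** *Assume (A1)–(A3), let the plant be time-invariant, and let $0<\eta\le1/4$.*

*(a) Under the geometric schedule, for every horizon and initial mean,*

$$
\Delta_k\le\Big(1-\frac1{\tau_+}\Big)^k\Big(\Delta_0+\frac{2mTk}{\alpha_0}\Big),\qquad \tau_+=Cp\,\eta^{-C}e^{2h/\eta}.
$$

*For quadratic costs the term $2mTk/\alpha_0$ can be omitted, so $\tau\le\lceil\tau_+\rceil$.*

*(b) Let $T\ge\eta^{-2}$. There is a unit vector $w$ such that every $\eta$-capped schedule satisfies*

$$
\alpha_k\,w^\top\Sigma_0^kw\le C\eta^{-C}e^{-2h/(m\eta)}\qquad\text{for all }k\ge C\eta^{-3}.
$$

*If the cost is quadratic and the schedule is fixed in advance, then $\tau\ge c\,\eta^Ce^{2h/(m\eta)}$.*

*(c) Let $m=1$, $h>0$, $T\ge\eta^{-2}$ and $p\ge C$, and let the cost be quadratic. There is an initial mean for which every $\eta$-capped schedule, adaptive or not, gives*

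$$
\Delta_K>\Delta_0/2\qquad\text{for all }K\le c\,\eta^Ce^{2h/\eta}.
$$

For one input, a quadratic cost, fixed $p$ and $T\ge\eta^{-2}$, it follows that

$$
\inf_{\eta\text{-capped schedules}}\log\tau=\frac{2h}{\eta}+O\Big(\log\frac1\eta\Big),
$$

uniformly in $T$. For any number of inputs, the best halving time on long horizons is polynomial in $1/\eta$ exactly when no eigenvalue lies outside the unit circle.

The factor $m$ between the two exponents cannot be removed. Take $B=I$, identity cost weights and $a>1$, so that the problem splits into scalar problems. Then $A=aI$ attains $2h/(m\eta)$, while $A=\operatorname{diag}(a,0,\dots,0)$ attains $2h/\eta$.

**Expectation Step**

For an input perturbation $v$, let $y_0=0$ and $y_{t+1}=A_ty_t+B_tv_t$. Define $H$ by

$$
v^\top Hv=\sum_{t=0}^{T-1}\big(|v_t|^2+|y_{t+1}|^2\big). \tag{4}
$$

Then $I\preceq H\preceq\nabla^2J\preceq bH$.

Call $M_t^k=(\alpha_k\Sigma_t^k)^{-1}$ the *stiffness* of input $t$, and collect these blocks in a block diagonal matrix $M^k$. For a quadratic cost, the new mean minimizes $J(u)+\frac12\|u-\mu^k\|_{M^k}^2$. Stiffness is thus an inverse step size.

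For positive definite block diagonal $M$, define a block diagonal matrix $E(M)$ by

$$
w^\top E_t(M)w=\min_{v:\,v_t=w}\Big(v^\top Hv+\sum_{s\ne t}v_s^\top M_sv_s\Big). \tag{5}
$$

This is the cost of perturbing one input when the others may compensate. Appendix A shows that

$$
M^k+E(M^k)\ \preceq\ \frac{\alpha_{k+1}}{\alpha_k}M^{k+1}\ \preceq\ M^k+bE(M^k/b). \tag{6}
$$

For $b=1$, geometric annealing balances the growth of precision at the *stationary profile* $S^\eta$. This is the unique positive definite block diagonal solution of

$$
E(S^\eta)=(e^\eta-1)S^\eta. \tag{7}
$$

The main estimate is the following. On long horizons it is sharp for every number of inputs.

**Theorem 2 (stationary profile).** *For a controllable time-invariant plant, $0<\eta\le1/2$ and any $T$, we have $I\preceq S_t^\eta\preceq S_0^\eta$ for all $t$, and*

$$
\frac{2hT}{\eta T+d}-C\log\frac1\eta\ \le\ \log\det S_0^\eta\ \le\ \frac{2h}{\eta}+C\log\frac1\eta. \tag{8}
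$$

The proof identifies $S^\eta$ as the minimizer of a log-determinant functional. It then computes the cost of adding one timestep in two ways. At the start of the horizon this cost is about $\eta\log\det S_0^\eta$. Averaged over a long horizon, it is about $2h$.

**Maximisation Step**

Theorem 1(a) requires annealing to continue indefinitely. If the temperature stays in a fixed range, convergence is much slower.

**Theorem 3 (bounded temperature).** *Assume (A1)–(A3), with a time-invariant plant, $m=1$, $h>0$ and a quadratic cost. Fix $r\ge1$, and let $p$ and $T$ be large enough in terms of $r$, $b$ and the plant. There is a direction $\psi$ such that every run started at $u^*+s\psi$, $s>0$, with $\sup_k\alpha_k\le r\inf_k\alpha_k$ satisfies*

$$
\Delta_K>\Delta_0/2\qquad\text{for all }K\le\exp\big(e^{hT/(d+1)}\big).
$$

*Conversely, from any initial mean, such a schedule halves $\Delta_0$ within $\exp\big(Cr(p+e^{CT})\big)$ iterations.*

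This applies to the temperature learned in [1]. For a least-squares cost on states and inputs, that update is

$$
\alpha_{k+1}=\min\Big\{e^\eta\alpha_k,\ \frac{(d+m)T}{2\,\mathbb E_{q_k}J}\Big\}.
$$

Suppose $J^*>0$, and take $s$ small enough that $J(\mu^0)\le2J^*$. The values $J(\mu^k)$ are nonincreasing, and $\operatorname{Cov}_{q_k}u\preceq(\alpha_k\nabla^2J)^{-1}$. Hence

$$
J^*\le\mathbb E_{q_k}J\le2J^*+\frac{mT}{2\alpha_k}.
$$

By induction, $\alpha_k$ stays in the smallest interval containing $\alpha_0$, $dT/(4J^*)$ and $(d+m)T/(2J^*)$. If $\alpha_0$ lies between the last two numbers, Theorem 3 applies with $r=4$, whatever the cap.

#### 2.1.1 Connections to Feedback Priors and Damping

The barrier comes from repeated marginalization. Suppose that the joint posterior is kept instead. For deterministic linear quadratic problems, this amounts to keeping the posterior feedback controller, as in [4, 5]. The likelihoods then simply multiply, and $\nabla^2J\succeq I$ gives

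$$
\Delta_k\le\Big(1+\frac1{p\alpha_0}\sum_{j<k}\alpha_j\Big)^{-2}\Delta_0.
$$

At constant temperature, $\Delta_0$ is halved in $O(p)$ iterations for every horizon. Theorem 3 therefore gives a doubly exponential separation between feedback and open-loop priors.

Open-loop priors can also be repaired. Under geometric annealing with $\eta\le1/4$, move each precision only a fraction $\eta$ of the way to its posterior value. This multiplies the terms containing $E$ in (6) by $\eta$. Since $\eta(e^{1/2}-1)\le e^\eta-1$, the induction in Lemma B.2(i) gives $M^k\preceq pbS^{1/2}$. For a time-invariant plant and a quadratic cost, Theorem 2 and inequality (11) below then give $\tau\le Cp$, uniformly in $\eta$ and $T$.

### 2.2 Time-Varying and Nonlinear i2c

Linearizing along a trajectory produces a time-varying plant. The planning window may now start at any time, as in receding-horizon control.

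**Theorem 4.** *Assume (A1)–(A3) and $0<\eta\le1/4$, with $h$ given by (3).*

*(a) The bound on $\Delta_k$ in Theorem 1(a) holds on every window, with*

$$
\tau_+=p\exp\Big(\frac{4(d+1)\ell h+o(1)}{\eta}\Big)\qquad(\eta\to0),
$$

*where $o(1)$ does not depend on the window.*

*(b) There is a window on which $\tau\ge c\,\eta^Ce^{2h/(m\eta)}$ for every quadratic cost and every $\eta$-capped schedule fixed in advance.*

The worst-case halving time of geometric annealing is thus exponential in $1/\eta$ exactly when $h>0$.

Now let $x_{t+1}=f(x_t,u_t)$ with $f$ twice continuously differentiable. Let $(\bar x,\bar u)$ be a feasible reference with $\bar x_0=x_0$, whose Jacobians satisfy (A1). Let the stage costs be quadratic forms in the deviation from the reference, and assume (A2) and (A3).

Suppose that each E-step linearizes $f$ at points within $O(|\mu^k-\bar u|)$ of the reference, uniformly for $M^k$ in compact sets of positive definite matrices. Linearizing along the mean rollout has this property. So does linearizing along the filtered means, as in [1], by induction on $t$.

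**Corollary 5.** *Fix a window in this setting. Let $\tau_+$, $\tau$ and the cost Hessian $\hat H$ refer to the plant linearized along the reference.*

*(a) Under the geometric schedule, every $\mu^0$ sufficiently close to $\bar u$ satisfies*

$$
\|\mu^k-\bar u\|_{\hat H}\le\big(1-1/(4\tau_+)\big)^k\|\mu^0-\bar u\|_{\hat H}.
$$

*(b) For any schedule fixed in advance and any $K<\tau$, there are $k$ and initial means arbitrarily close to $\bar u$ with $\Delta_{k+K}>\Delta_k/2$.*

The neighbourhood in (a) may depend on the window, $\eta$ and $p$. For balancing a single-input system at an equilibrium, the linearization is time-invariant, so the sharp exponent of Theorem 1 applies locally.

## 3 Results on a Scalar Plant

The results of this section are analytical. They use

$$
x_{t+1}=ax_t+u_t,\qquad a>1,\qquad x_0=1,\qquad J=\tfrac12\sum_{t=0}^{T-1}(u_t^2+x_{t+1}^2).
$$

### 3.1 Comparison with LQR from a cold start

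Theorem 1(c) chooses an unfavourable initial mean. The ordinary choice $\mu^0=0$ also stalls, at an action that we can identify.

**Proposition 6.** *Let $\mu^0=0$, $\delta>0$ and $0<\eta\le1/4$. Let $p$ be large in terms of $a$ and $\delta$, and let $T$ be large in terms of $a,\delta,p,\eta$. Every $\eta$-capped schedule satisfies*

$$
\big|\mu_0^K+(a-1/a)\big|\le\delta\qquad\text{for }1\le K\le c\,\delta^2\eta^Ca^{2/\eta}.
$$

The gain $a-1/a$ is that of the minimum-energy stabilizing controller, which ignores the state cost. For $a=1.1$ it is about $0.19$, while the LQR gain is about $0.70$. This is consistent with the LQR experiment in [1], which uses a very broad prior and so lies outside (A3).

### 3.2 Process noise

Add independent disturbances $\xi_t\sim\mathcal N(0,\nu)$, $\nu>0$, to the dynamics, and infer them together with the inputs as in [1]. Use a constant inverse temperature $\alpha$, and replace (A3) by $\Sigma_t^0=\sigma^2$. Let $u_0^{\rm LQG}$ be the first action of the optimal feedback controller.

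**Proposition 7.** *There is $c=c(a,\nu,\sigma)>0$ such that, for all $\alpha>0$ and $K\ge2$,*

$$
\liminf_{T\to\infty}\ \sup_{|\mu^0|\le a+1}\big|\mu_0^K-u_0^{\rm LQG}\big|\ \ge\ \frac c{\log K}.
$$

The temperature may be tuned to $K$. The posterior relies on helpful disturbances, which biases the action by order $\min(\alpha,1)$. Reducing $\alpha$ removes this bias, but the initial mean then persists for $e^{c/\alpha}$ iterations.

## 4 Related Work

Gaussian message passing for trajectory optimization was developed by Toussaint [2], with fixed input priors. Rawlik, Toussaint and Vijayakumar [3] iterated posterior policies. The marginal update and the capped temperature studied here come from [1]. Later versions of i2c introduced feedback priors and appeal to the general convergence properties of EM [4, 5]. Lefebvre [6] interpreted posterior iterations as majorization–minimization for stochastic and risk-sensitive control.

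The closest convergence results concern path integral control. Wang, Sharifi and Fazlyab [7] treat it as EM and prove stationarity and local linear convergence. They assume a locally bounded family of densities, which excludes vanishing variances. Other analyses take the covariance as fixed or design it [8, 9]. For unstable plants, Ito, Honda and Wasa [10] show that a small fixed covariance destabilizes warm-started control, and Pan et al. [11] show that open-loop sampling needs exponentially many rollouts. Our lower bounds hold with exact moments, and the small covariance is produced by the algorithm itself.

Variance collapse is a known practical problem, commonly treated with averaging and variance floors [12]. Slow EM is also documented for low-noise linear models [13]. We know of no earlier result that determines the convergence time of the coupled mean and marginal covariance updates, or relates it to entropy.

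The quantity $h$ appears in the data-rate theorems [14, 15], and $e^{2h}-1$ is the signal-to-noise threshold for stabilization by state feedback over a scalar Gaussian channel [16]. Definition (3) is modelled on restoration entropy [17]. Two tools are adapted from other fields. The comparison argument in Lemma B.1 is a matrix version of Yates's argument for power control [18]. The variational description of (7) parallels that of Lewis weights [19].

## 5 Conclusion

For deterministic, time-invariant, single-input linear quadratic problems on long horizons, the best halving time of open-loop input inference under a temperature cap is $e^{2h/\eta}$, up to polynomial factors. The cap, which protects the approximation, is therefore exponentially expensive on unstable plants. Keeping the correlations or damping the covariance update removes this cost.

Several cases remain open. The exact exponent for a given multi-input or time-varying plant is not determined here. The nonlinear result is local, and the stochastic result is restricted to a scalar plant at constant temperature. Hard input constraints and sampled moments are not covered.

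## Appendix A. Derivation of the One-Step Bounds

### A.1 Covariances

The Schur complement formula gives

$$
M_t+E_t(M)=\big([(M+H)^{-1}]_{tt}\big)^{-1}.
$$

By (5), $E$ is monotone in $M$ and $I\preceq E_t(M)\preceq H_{tt}$. Moreover,

$$
E(sM)\preceq sE(M)-(s-1)I\quad(s\ge1),\qquad E(sM)\succeq sE(M)\quad(0<s\le1). \tag{9}
$$

For the first inequality, insert the minimizer for $M$ into the problem for $sM$ and use $v^\top Hv\ge|w|^2$. The second follows from the first.

If a density is proportional to $e^{-U}$ with $0\prec K_1\preceq\nabla^2U\preceq K_2$, its covariance lies between $K_2^{-1}$ and $K_1^{-1}$. These are the Cramér–Rao and Brascamp–Lieb [20] inequalities. We have $q_k\propto e^{-\alpha_kV}$, where

$$
V(u)=J(u)+\tfrac12\|u-\mu^k\|_{M^k}^2.
$$

Therefore

$$
(M^k+bH)^{-1}\preceq\alpha_k\operatorname{Cov}_{q_k}u\preceq(M^k+H)^{-1}.
$$

Taking diagonal blocks and inverting proves (6).

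### A.2 Means

Let $\hat u$ minimize $V$. Jensen's inequality, convexity and integration by parts give

$$
V(\mu^{k+1})\le\mathbb E_{q_k}V\le V(\hat u)+\mathbb E_{q_k}\langle\nabla V(u),u-\hat u\rangle=\min V+\frac{mT}{\alpha_k}. \tag{10}
$$

Let $0<s\le1/(1+\|M^k\|)$. At $u=\mu^k+s(u^*-\mu^k)$, strong convexity gives

$$
V(u)-J^*\le(1-s)\Delta_k+\tfrac s2\big(s\|M^k\|-(1-s)\big)|u^*-\mu^k|^2\le(1-s)\Delta_k.
$$

Hence

$$
\Delta_{k+1}\le(1-s)\Delta_k+mT/\alpha_k. \tag{11}
$$

For quadratic costs, $\mu^{k+1}=\hat u$, so the last term of (11) can be omitted.

**Lemma A.1.** *Let $J$ be quadratic, with Hessian $I\preceq\hat H\preceq bH$. For a unit vector $w\in\mathbb R^m$, put*

$$
\hat w=(w,0,\dots,0),\qquad \psi=\hat H^{-1}\hat w,\qquad \Gamma=\sum_{j=k}^{k+K-1}w^\top(M_0^j)^{-1}w.
$$

*Then*

$$
\big|w^\top(\mu_0^{k+K}-\mu_0^k)\big|^2\le2\Gamma\Delta_k. \tag{12}
$$

*There is $\gamma_0>0$, depending only on the plant and $b$, with the following property. If $\mu^k-u^*=s\psi$ with $s>0$, and $\Gamma\le\gamma_0$, then $\Delta_{k+K}>\Delta_k/2$.*

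*Proof.* Each new mean minimizes its $V$, so $\|\mu^{j+1}-\mu^j\|_{M^j}^2\le2(\Delta_j-\Delta_{j+1})$. Summation and Cauchy–Schwarz give (12).

Let $n^2=\hat w^\top\psi=\|\psi\|_{\hat H}^2$. By (A1), some $v$ with $v_0=w$ has $v^\top Hv\le C$: steer the state back to zero in the next $\ell$ steps, truncating at the horizon if necessary. Thus

$$
n^2\ge\frac{(\hat w^\top v)^2}{v^\top\hat Hv}\ge c.
$$

Choose $\gamma_0=c/16$ with this $c$. Since $2\Delta_k=s^2n^2$, inequality (12) yields

$$
n\|\mu^{k+K}-u^*\|_{\hat H}\ge\hat w^\top(\mu^{k+K}-u^*)\ge sn^2-sn\sqrt\Gamma\ge\tfrac34sn^2. \tag{13}
$$

So $\Delta_{k+K}\ge\frac9{16}\Delta_k$. ∎

## Appendix B. Derivation of the Stationary Profile

Let $0<\eta\le1/2$, $\theta=e^{-\eta}$ and $\kappa=e^\eta-1<1$. Define

$$
F(M)=\log\det(M+H)-\theta\log\det M
$$

on positive definite block diagonal matrices.

### B.1 Existence and Comparison

**Lemma B.1.** *If $E(X)\succeq\kappa X$ and $E(Y)\preceq\kappa Y$, then $X\preceq Y$. Equation (7) has a unique solution $S=S^\eta$. It minimizes $F$ and satisfies $S\succeq I/\kappa$.*

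*Proof.* Let $s$ be the least number with $X\preceq sY$. If $s>1$, then (9) gives

$$
\kappa X\preceq E(sY)\preceq\kappa sY-(s-1)I,
$$

which contradicts minimality. This proves the comparison, and hence uniqueness.

We have $F(M)\ge\sum_i[\log(1+z_i)-\theta\log z_i]$, where the $z_i$ are the eigenvalues of $M$. Each term is nonnegative and diverges at $0$ and at $\infty$, so a minimizer $S$ exists. Its stationarity condition is

$$
[(S+H)^{-1}]_{tt}=\theta S_t^{-1}, \tag{14}
$$

which is equivalent to (7). Finally, $\kappa S=E(S)\succeq I$. ∎

**Lemma B.2.** *(i) Under the geometric schedule, $M^k\preceq pbS^\eta$ for all $k$.*

*(ii) Let $0\le\eta<\zeta\le1/2$. Suppose that $M^0\succeq I$ and $M^{k+1}\succeq e^{-\eta}(M^k+E(M^k))$ for all $k$. Then $M^k\succeq S^\zeta$ whenever $(\zeta-\eta)k\ge\log\|S^\zeta\|$.*

*Proof.* (i) The claim holds at $k=0$. If it holds at $k$, then (6) and (9) give

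$$
M^{k+1}\preceq e^{-\eta}\big(pbS^\eta+bE(pS^\eta)\big)\preceq pbS^\eta.
$$

(ii) If $M^k\succeq sS^\zeta$ with $s\le1$, then (9) gives $M^{k+1}\succeq e^{\zeta-\eta}sS^\zeta$. Iterate from $s=1/\|S^\zeta\|$, truncating $s$ at one. ∎

By (6), part (ii) applies to every run with an $\eta$-capped schedule.

### B.2 Adding One Timestep

For $0\le s<T$, consider the problem whose only inputs are $s,\dots,T-1$. Its matrix $H^{[s]}$ is the trailing principal submatrix of $H$. Write $E^{[s]}$, $F_s$ and $S^{[s]}$ for the corresponding objects, and put $\varphi_s=\min F_s$ and $\varphi_T=0$.

Removing early inputs restricts the minimization in (5). Thus the trailing part $X$ of $S$ satisfies $E^{[s]}(X)\succeq\kappa X$. Lemma B.1 gives

$$
S_t\preceq S_t^{[s]}\qquad(t\ge s). \tag{15}
$$

**Lemma B.3.** *Let $Y_s=E_s^{[s]}(S^{[s+1]})/\kappa$, which is defined because $E_s^{[s]}$ depends only on the blocks after $s$. Then*

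$$
(1-\theta)\log\det S_s^{[s]}\ \le\ \varphi_s-\varphi_{s+1}-m\eta\ \le\ (1-\theta)\log\det Y_s. \tag{16}
$$

*If $T\ge\ell$, then also*

$$
\varphi_0\ge2\log\omega(\Phi(T,\ell))-d\log(\|S\|/g). \tag{17}
$$

*Proof.* Taking the Schur complement at the first block gives

$$
F_s(M)=F_{s+1}(M_{>s})+\log\det\big(M_s+E_s^{[s]}(M_{>s})\big)-\theta\log\det M_s.
$$

Whenever $E_s^{[s]}(M_{>s})=\kappa M_s$, the last two terms sum to $m\eta+(1-\theta)\log\det M_s$. Substituting $M=S^{[s]}$ and using $F_{s+1}\ge\varphi_{s+1}$ proves the left inequality in (16). Substituting $M=(Y_s,S^{[s+1]})$ and using $F_s\ge\varphi_s$ proves the right one.

For (17), let $R$ be the map $v\mapsto y_T$. Since $H\succeq R^\top R$ and $S\succeq I$,

$$
\varphi_0=(1-\theta)\log\det S+\log\det(I+S^{-1/2}HS^{-1/2})\ge\log\det(I+RS^{-1}R^\top).
$$

The first $\ell$ inputs alone give $RR^\top\succeq g\,\Phi(T,\ell)\Phi(T,\ell)^\top$. Now apply $1+z\sigma^2\ge z\max(1,\sigma^2)$ to each singular value $\sigma$ of $\Phi(T,\ell)$, with $z=g/\|S\|\le1$. ∎

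### B.3 Proof of Theorem 2

**Monotonicity.** Let $X_T$ be the first block of the profile for horizon $T$. Extending the horizon adds nonnegative terms to (5). So the first $T$ blocks $Y$ of the profile for horizon $T+1$ satisfy $E(Y)\preceq\kappa Y$ in the problem with horizon $T$. Lemma B.1 gives $X_T\preceq X_{T+1}$. Time invariance and (15) then give

$$
I\preceq S_t\preceq S_t^{[t]}=X_{T-t}\preceq X_T=S_0.
$$

**Lower bound.** By Cayley–Hamilton, $\sum_{j=0}^d\beta_jA^{d-j}=0$ for scalars with $\beta_0=1$. The inputs $v_{s+j}=\beta_jw$, $0\le j\le d$, therefore return the state to zero. Use them in (5), truncating at the horizon if necessary.

All these inputs are scalar multiples of $w$, and every block of $S^{[s+1]}$ is at most $X_T$. Hence $Y_s\preceq(C/\kappa)X_T$. Summing the right inequality in (16) gives

$$
\varphi_0\le\eta T\big(\log\det X_T+C\log(1/\eta)\big).
$$

Also $\omega(A^L)\ge e^{hL}$ and $\|S\|\le\det X_T$. For $T\ge d$, inequality (17) thus gives

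$$
\varphi_0\ge2hT-d\log\det X_T-C.
$$

Combining the two proves the lower bound in (8). For $T<d$, it holds after increasing $C$.

**Upper bound.** Write $\varphi(T)$ for $\varphi_0$ at horizon $T$. Summing the left inequality in (16) gives $(1-\theta)\sum_{j\le T}\log\det X_j\le\varphi(T)$. Since $X_j$ is nondecreasing,

$$
(1-\theta)\sup_j\log\det X_j\le\limsup_{T\to\infty}\varphi(T)/T. \tag{18}
$$

We bound the right side by evaluating $F$ at $\rho I$, where $\rho=\eta^{-4d}$.

Choose $G$ so that $A+BG$ is nilpotent, and substitute $v_t=Gy_t+\tilde v_t$. This change of variables is unit lower triangular, so it preserves determinants. The transfer functions from $\tilde v$ to $y$ and $v$ are the matrix polynomials

$$
N(z)=z\big(I-z(A+BG)\big)^{-1}B,\qquad D(z)=I+GN(z).
$$

The matrix determinant lemma gives $\det D(z)=\det(I-zA)=:\chi(z)$.

Extend $\tilde v$ by zero and add the nonnegative terms beyond the horizon. By Parseval's identity, $v^\top(\rho I+H)v$ is at most the block Toeplitz form in $\tilde v$ with symbol

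$$
(\rho+1)D^*D+N^*N\preceq\rho\big(D^*D+(C/\rho)I\big).
$$

Let $\langle\cdot\rangle$ denote the average over the unit circle. The block Szegő theorem [21] states that, for a continuous positive definite symbol $\Psi$, the log-determinant of the $T$-block Toeplitz matrix divided by $T$ tends to $\langle\log\det\Psi\rangle$. Since $D$ is bounded on the circle, $\det(D^*D+(C/\rho)I)\le|\chi|^2+C'/\rho$. Therefore

$$
\limsup_T\varphi(T)/T\le(1-\theta)m\log\rho+\big\langle\log(|\chi|^2+C'/\rho)\big\rangle.
$$

Jensen's formula gives $\langle\log|\chi|^2\rangle=2h$. The zeros of $\chi$ have order at most $d$, so $|\chi|^{-1/(2d)}$ is integrable on the circle. Using $\log(1+x)\le4d\,x^{1/(4d)}$,

$$
\Big\langle\log\Big(1+\frac{C'}{\rho|\chi|^2}\Big)\Big\rangle\le C\rho^{-1/(4d)}=C\eta.
$$

Insert these estimates into (18) and use $1/(1-\theta)\le1+1/\eta$. This proves the upper bound in (8). ∎

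### B.4 Time-Varying Profiles

**Lemma B.4.** *Under (A1), let $\bar S(\eta)$ be the supremum of $\|S^\eta\|$ over all windows. It is finite, and*

$$
\frac{2h}{m\eta}-C\log\frac1\eta\le\log\bar S(\eta)\le\frac{4(d+1)\ell h+o(1)}{\eta}.
$$

*Proof of the upper bound.* Put

$$
n=\Big\lceil\frac{d+1}{1-\theta}\Big\rceil,\qquad L=n\ell+1,\qquad
\varrho=\sup_{s,\ 0\le j\le L}\|\Phi(s+j,s)\|,\qquad \Lambda=CL^2\varrho^2.
$$

Fix a window and a time $t$. If $v$ is supported in $[t,t+L)$, and either $t+L\ge T$ or $y_{t+L}=0$, then $v^\top Hv\le\Lambda|v|^2$. In particular, $\kappa\|S_t\|\le\Lambda$ when $t+L\ge T$.

Otherwise, divide the times $t+1,\dots,t+n\ell$ into $n$ consecutive groups of length $\ell$. Let $Y$ be the smallest, over groups, of the largest $\|S_s\|$ within a group. A perturbation $v_t=w$ can be cancelled within a minimizing group by inputs of norm at most $C\varrho|w|$. Thus

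$$
\kappa\|S_t\|\le C\varrho^2(\Lambda+Y). \tag{19}
$$

It remains to bound $Y$. In each group choose one unit eigenvector of one block $S_s$ with eigenvalue at least $Y$. Embed these vectors in $\mathbb R^{mT}$ as the orthonormal columns of a matrix $U$, and put $Z=I+S^{-1/2}HS^{-1/2}$.

The range of $U$ is invariant under $S$. Within it, the condition $y_{t+L}=0$ defines a subspace of dimension at least $n-d$, on which $v^\top Hv\le(\Lambda/Y)v^\top Sv$. So $U^\top ZU$ has at least $n-d$ eigenvalues no larger than $1+\Lambda/Y$. By (14), the diagonal blocks of $Z^{-1}$ equal $\theta I$. Hence

$$
n-d-1\ge\theta n=\operatorname{tr}(U^\top Z^{-1}U)\ge\operatorname{tr}\big((U^\top ZU)^{-1}\big)\ge\frac{n-d}{1+\Lambda/Y}.
$$

This gives $Y\le n\Lambda$. With (19), we obtain $\log\bar S\le4\log\varrho+C\log(1/\eta)$. Finally, $\log\varrho\le(h+o(1))L$ by (3), and $L=(d+1)\ell/\eta+O(1)$.

*Proof of the lower bound.* Cancelling a perturbation in the next $\ell$ steps gives $Y_s\preceq(C\bar S/\kappa)I$. By (16) and (17), every window of length $T\ge\ell$ satisfies

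$$
2\log\omega(\Phi(T,\ell))-d\log(\bar S/g)\le m\eta T\big(\log\bar S+C\log(1/\eta)\big),
$$

where time is counted from the start of the window. Take the supremum over starting times, divide by $T$, and let $T\to\infty$. The left side tends to $2h$. ∎

## Appendix C. Proofs of the Convergence Results

### C.1 Theorems 1 and 4

**Upper bounds.** Take any $\tau_+\ge1+pb\|S^\eta\|$. By Lemma B.2(i), inequality (11) holds with $s=1/\tau_+$. Since $\|S^\eta\|\ge1/\kappa$, we have $1-1/\tau_+\ge e^{-\eta}\ge1/2$. Iterating (11) with $\alpha_k=\alpha_0e^{\eta k}$ gives the stated bound on $\Delta_k$. Theorem 2 and Lemma B.4 supply the values of $\tau_+$ in Theorems 1(a) and 4(a).

**Lower bounds on the halving time.** Let $\zeta=\eta+\eta^2$, and let $w$ be a top unit eigenvector of $S_0^\zeta$. Lemma B.2(ii) gives

$$
w^\top(M_0^k)^{-1}w\le1/\|S_0^\zeta\|\qquad\text{for }k\ge\eta^{-2}\log\|S^\zeta\|. \tag{20}
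$$

In the time-invariant case, the threshold on $k$ is at most $C\eta^{-3}$ by Theorem 2. For $T\ge\eta^{-2}$,

$$
\frac{2hT}{\zeta T+d}\ge\frac{2h}{\eta+(d+1)\eta^2}\ge\frac{2h}\eta-2h(d+1).
$$

Therefore $\|S_0^\zeta\|\ge(\det S_0^\zeta)^{1/m}\ge c\,\eta^Ce^{2h/(m\eta)}$. This proves the variance bound in Theorem 1(b). In the time-varying case, Lemma B.4 and (15) provide a window whose first block has the same lower bound on its norm.

Now let the cost be quadratic and the schedule fixed in advance. The matrices $M^j$ do not depend on the mean, and

$$
\mu^{j+1}-u^*=(M^j+\hat H)^{-1}M^j(\mu^j-u^*). \tag{21}
$$

These maps are invertible. Fix $k$ as in (20), and choose $\mu^0$ so that $\mu^k-u^*=\psi$. Lemma A.1 rules out halving for every $K\le\gamma_0\|S_0^\zeta\|$. This proves Theorems 1(b) and 4(b).

**Stalling from the first iteration.** Let $m=1$ and $h>0$. By Theorem 2, there is $C_0$ with $\log\|S^\zeta\|\le C_0/\zeta$ for all $\zeta\le1/2$.

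If $\eta+\eta^2\le\zeta\le1/2$, then $\zeta-\eta\ge\zeta^2/4$, as one sees by treating $\zeta\le2\eta$ and $\zeta>2\eta$ separately. For $k\ge32C_0$, Lemma B.2(ii) therefore gives

$$
M^k\succeq S^{\zeta_k},\qquad\zeta_k=\max\big\{\eta+\eta^2,\ (4C_0/k)^{1/3}\big\}.
$$

For $\zeta\ge1/T$, inequality (8) gives

$$
\log S_0^\zeta\ge\frac{2h}{(d+1)\zeta}-C\log\frac1\zeta. \tag{22}
$$

Also, $M_0^k\ge pe^{-k}$ for all $k$, by (6). Use (22) when the second term defines $\zeta_k$, and the estimate following (20) when the first term does. Summing over $k$ yields

$$
\sum_{k<K}\frac1{M_0^k}\le\varepsilon(p)+CK\eta^{-C}e^{-2h/\eta},\qquad
\varepsilon(p)=\sum_{k\ge0}\min\Big\{\frac{e^k}p,\ Ce^{-ck^{1/3}}\Big\}. \tag{23}
$$

By dominated convergence, $\varepsilon(p)\to0$ as $p\to\infty$. Lemma A.1 with $\mu^0=u^*+\psi$ now proves Theorem 1(c). Every inequality holds along each run, so the schedule may be adaptive. ∎

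### C.2 Theorem 3

Let $\alpha_-=\inf_k\alpha_k$ and $N^k=(\alpha_k/\alpha_-)M^k$. By (6) and (9),

$$
N^{k+1}\succeq N^k+E(N^k),\qquad N^0\succeq pI,\qquad M^k\succeq N^k/r.
$$

Put $k_1=\lceil4C_0T^3\rceil$. For $k<k_1$ we have $(4C_0/k)^{1/3}\ge1/T$. The argument for (23), with $\eta=0$, thus gives $\sum_{k<k_1}1/N_0^k\le\varepsilon(p)$.

For $k\ge k_1$, Lemma B.2(ii) gives $N^k\succeq S^{1/T}$. Each later increment is at least $E(S^{1/T})\succeq S^{1/T}/T$, so $N_0^{k_1+j}\ge(1+j)S_0^{1/T}/T$. By (22),

$$
\sum_{k<K}\frac1{M_0^k}\le r\varepsilon(p)+rT^Ce^{-2hT/(d+1)}(1+\log K).
$$

For large $p$ and $T$, this is at most $\gamma_0$ whenever $\log K\le e^{hT/(d+1)}$. Lemma A.1 proves the lower bound.

For the converse, (6) gives $\|M^k\|\le r(p+kb\|H\|)$. Put $z=1+rp+rb\|H\|$. The quadratic case of (11) gives

$$
\Delta_K\le\Delta_0\prod_{k<K}\Big(1-\frac1{z(k+1)}\Big)\le(K+1)^{-1/z}\Delta_0.
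$$

Since $\|H\|\le e^{CT}$, the claim follows. ∎

### C.3 Corollary 5

Put $\epsilon=|\mu^k-\bar u|$. In deviation coordinates, linearizing within $O(\epsilon)$ of the reference changes the Jacobians by $O(\epsilon)$ and introduces offsets of size $O(\epsilon^2)$. So (21) holds with $u^*=\bar u$ and an error $O(\epsilon^2)$, and the stiffness update changes by $O(\epsilon)$. Both estimates are uniform for $M^k$ in compact sets.

(a) For small $\epsilon$, the Hessian of the linearized problem lies between $I$ and $2bH$. As long as this holds, the argument of Lemma B.2(i) gives $e^{-\eta}I\preceq M^k\preceq2pbS^\eta$. The matrix in (21) is self-adjoint for the $\hat H$ inner product, with norm at most

$$
\frac{\|M^k\|}{1+\|M^k\|}\le1-\frac1{2\tau_+}.
$$

In a sufficiently small $\hat H$-ball around $\bar u$, the quadratic error adds at most $1/(4\tau_+)$ to this factor. The ball is therefore invariant, and the bound follows.

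(b) By induction, for each fixed $k$ the map $\mu^0\mapsto\mu^k$ has the same derivative at $\bar u$ as in the linear problem. The nonlinear excess cost is $(\frac12+o(1))\|\mu-\bar u\|_{\hat H}^2$. Since $K<\tau$, some $k$ and some initial direction give $\Delta_{k+K}/\Delta_k>1/2$ in the linear problem. This strict inequality persists for all sufficiently small perturbations in that direction. ∎

## Appendix D. Details for the Scalar Plant

### D.1 Proposition 6

The first iterate minimizes $J+\frac p2|u|^2$, so it is the LQR trajectory for input weight $1+p$. As $T\to\infty$, its first action and its cost $J(\mu^1)$ converge to those of the stationary controller. That controller has gain $aP/(1+p+P)$, where $P>0$ solves

$$
P=1+\frac{a^2(1+p)P}{1+p+P}.
$$

This equation gives $P\ge(a^2-1)(1+p)$, and $P/(1+p)\to a^2-1$ as $p\to\infty$. The gain therefore lies in $[a-1/a,a]$ and tends to $a-1/a$. The closed-loop pole lies in $[0,1/a]$, so $\Delta_1\le C$ for large $T$, with $C$ independent of $p$.

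By (12) and (23),

$$
|\mu_0^K-\mu_0^1|^2\le C\varepsilon(p)+CK\eta^{-C}a^{-2/\eta},
$$

which proves the claim. ∎

### D.2 Proposition 7

Constants here may depend on $a,\nu,\sigma$. Integrating out the disturbances gives iteration (2) with the quadratic cost

$$
J_\alpha(u)=\min_\xi\Big(J(u,\xi)+\frac{|\xi|^2}{2\alpha\nu}\Big).
$$

Its Hessian satisfies $I\preceq\hat H\preceq H$. Its minimizer $u^\alpha$ is a fixed point of the mean update. Comparison with the plan $(-a,0,\dots,0)$ gives $|u^\alpha|\le a$.

**Bias.** Minimizing jointly over $u$ and $\xi$ is an LQR problem. As $T\to\infty$, its first action $u_0^\alpha$ tends to $-(P_\alpha-1)/a$, where $P_\alpha>1$ solves

$$
P-1/P+\alpha\nu(P-1)=a^2.
$$

By certainty equivalence, $u_0^{\rm LQG}$ corresponds to $\alpha=0$. The root $P_\alpha$ is strictly decreasing in $\alpha$ and has a negative derivative at zero. So the run started at $u^\alpha$ has limiting error at least $c\min(\alpha,1)$.

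**Persistence of the initial mean.** Variances do not increase, so $\Sigma_t^k\le\sigma^2$. The precision increment $1/\Sigma_0^{k+1}-1/\Sigma_0^k$ is the minimum of

$$
\alpha(|v|^2+|y|^2)+\sum_{t\ge1}\frac{v_t^2}{\Sigma_t^k}+\frac{|\xi|^2}\nu
$$

subject to $v_0=1$, $y_0=0$ and $y_{t+1}=ay_t+v_t+\xi_t$. Every feasible choice satisfies

$$
1=a^{1-T}y_T-\sum_{t\ge1}a^{-t}v_t-\sum_{t\ge0}a^{-t}\xi_t.
$$

By Cauchy–Schwarz, the increment is at least

$$
\Big(\frac{a^{2-2T}}\alpha+\frac{\sigma^2+\nu}{1-a^{-2}}\Big)^{-1}.
$$

Once $a^{2-2T}\le\alpha$, this is at least a constant independent of $\alpha$. Hence $\Sigma_0^k\le C/(k+1)$, and $\Gamma\le C\alpha\log K$ over the first $K$ iterations.

Choose $c_1$ so that $\alpha\log K\le c_1$ implies $\Gamma\le\gamma_0$. If $\alpha\log K>c_1$, the bias proves the proposition. Otherwise, compare the runs started at $u^\alpha$ and at $u^\alpha+\psi$. Both initial means have norm at most $a+1$, since $|\psi|\le1$. By (13), their first actions after $K$ iterations differ by at least a positive constant. One of them is therefore at least half that distance from $u_0^{\rm LQG}$. ∎
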